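# Optimal warm-start convergence of product slice samplers on log-concave densities

Claude

*Autonomous unpublished manuscript*

In this paper we determine how quickly a uniform slice sampler with $k$ auxiliary variables can converge to a log-concave density $\pi$ on $\mathbf R^d$, when slices are sampled exactly and the initial density is at most a constant multiple of $\pi$. Writing $v\le d$ for the variance of $\log\pi$, we show that every factorisation needs of order $1+v/k$ iterations, and we construct log-concave factors which achieve this order. Thus $d$ auxiliary variables suffice for a dimension-free bound, with convex slices. The upper bound uses the recent proof of the Kannan-Lovász-Simonovits conjecture; without it, a factor $\log d$ is lost. We also exhibit a density for which no number of factors with convex level sets and a common mode can improve on a single factor.

## 1. Introduction.

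This paper concerns the *product slice sampler*. This Markov chain Monte Carlo algorithm writes a density on $\mathbf R^d$ as $\pi=f_1\cdots f_k$, draws one auxiliary height under each factor, and moves to a uniform point of the slice on which all the factors exceed their heights. The case $k=1$ is the *simple slice sampler*. We ask how much can be gained by choosing the factors well.

The construction goes back to Edwards and Sokal (1988), and was developed for statistical models by Besag and Green (1993) and Damien, Wakefield and Walker (1999). Roberts and Rosenthal (1999, Theorem 12) proved that the simple slice sampler, started near the mode, is within 1% of stationarity after 530 iterations, under a condition on $\pi$ along rays. Their condition covers log-concave densities in dimension one, but not in higher dimensions. For $k\ge2$ they obtained qualitative results, and left open the question of how several auxiliary variables act together. Further qualitative results are in Mira and Tierney (2002), while Neal (2003) pointed out that many auxiliary variables can slow the chain down.

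The later quantitative theory mostly concerns one auxiliary variable. Natarovskii, Rudolf and Sprungk (2021) bounded the spectral gap of the simple slice sampler below by $1/(d+1)$, for a class containing the rotationally invariant log-concave densities. For the polar slice sampler, Roberts and Rosenthal (2002) gave a bound depending only on a measure of spherical asymmetry. Rudolf and Schär (2024, 2026) obtained dimension-free spectral gaps for this sampler and for an implementable variant, assuming rotational invariance. We know of no earlier dimension-free bound for slice sampling which covers every log-concave density.

In Section 2, we define the *tilted slice sampler*. Its factors are random exponential tilts of $\pi^{1/k}$, chosen once and for all so that the tilts cancel. Like the factors of the opposite slice sampler of Roberts and Rosenthal (1999, Section 7), they pull against each other.

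In Section 3, we give lower bounds. Let $\pi$ be log-concave, and let $v$ be the variance of $\log\pi$ under $\pi$. For any $k$ factors, some initial density bounded by $2\pi$ requires more than $v/(8000k)$ iterations (Theorem 2). Moreover, for $\pi\propto\exp(-\|x\|_\infty^2)$ with $d\ge2$, all factorisations with convex level sets and a common mode give exactly the simple slice sampler, and so require of order $d$ iterations (Theorem 3).

Sections 4 and 5 develop the tools for the upper bound. In Section 6 we prove our main result, that the lower bound can be attained for *every* log-concave $\pi$ and *every* $k$. The best warm-start convergence time among factorisations into $k$ log-concave factors is of order $1+v/k$ (Theorems 11 and 12). Since $v\le d$, this is bounded when $k$ is proportional to $d$. The upper bound is proportional to the Kannan-Lovász-Simonovits (KLS) constant, which is $O(\log d)$ by Klartag (2023) and is shown to be bounded in the preprint of Bizeul, Klartag and Lehec (2026).

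Finally, Section 7 discusses the limits of these results. They count exact draws from slices, they require a warm start, and they do not give a dimension-free spectral gap.

## 2. Product slice samplers: definitions and preliminaries.

Throughout, $\pi=e^{-U}$ is a probability density on $\mathbf R^d$ with $U:\mathbf R^d\to(-\infty,\infty]$ convex. We also write $\pi$ for the corresponding measure. We let $X\sim\pi$, and set
$$\Sigma=\mathrm{Cov}(X),\qquad v=\mathrm{Var}\,U(X).$$
Lebesgue measure is denoted by $m$. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

Suppose $\pi=f_1\cdots f_k$ with $f_j:\mathbf R^d\to[0,\infty)$ measurable, and put $U_j=-\log f_j$. On the logarithmic scale, the product slice sampler $P$ moves from $x$ as follows. Draw independent $\mathbf{Exp}(1)$ variables $\eta=(\eta_1,\ldots,\eta_k)$, set $T_j=U_j(x)+\eta_j$, and draw the next state uniformly from
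$$L(T)=\{z;\ U_j(z)\le T_j,\ 1\le j\le k\}.$$
Multiplying the factors by positive constants does not change the chain.

In stationarity, $(X,T)$ has density $e^{-\sum_j t_j}\mathbf 1_{L(t)}(x)$, and $Ph(X)=\mathbf E[\mathbf E[h(X)|T]\,|X]$. Hence $P$ is self-adjoint on $L^2(\pi)$, with $0\le P\le I$. Its Dirichlet form is
$$\mathcal E(h)\equiv\langle h,(I-P)h\rangle=\mathbf E\,\mathrm{Var}(h(X)\,|\,T)=\min_g\mathbf E\big(h(X)-g(T)\big)^2. \tag{2.1}$$

An initial distribution $\mu$ is *$M$-warm* if $\mu\le M\pi$. We write $n_P(M,\epsilon)$ for the smallest $n$ such that
$$\|\mu P^n-\pi\|\equiv\sup_B|\mu P^n(B)-\pi(B)|\le\epsilon$$
for all $M$-warm $\mu$. We shall bound this using a standard weak Poincaré argument (see Power *et al.*, 2024, for such arguments in slice sampling).

**Proposition 1.** *Suppose that $\tau\ge1$, $\delta\ge0$, and $\mathrm{Var}_\pi h\le\tau\mathcal E(h)+\delta$ for all measurable $h:\mathbf R^d\to[0,1]$. Then $\|\mu P^n-\pi\|^2\le M(e^{-n/\tau}+\delta)$ for every $M$-warm $\mu$.*

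**Proof.** Since $P^2\le P$,
$$\mathrm{Var}_\pi(Ph)\le\mathrm{Var}_\pi h-\mathcal E(h)\le(1-1/\tau)\mathrm{Var}_\pi h+\delta/\tau .$$
As $Ph$ again takes values in $[0,1]$, iteration gives $\mathrm{Var}_\pi(P^nh)\le e^{-n/\tau}+\delta$. Finally, $|\mu(P^nh)-\pi(h)|^2\le M\,\mathrm{Var}_\pi(P^nh)$ by Jensen's inequality. ∎

We now define the **tilted slice sampler**. Let $a_1,\ldots,a_k$ be independent $N(0,d^{-1}\Sigma^{-1})$ vectors with average $\bar a$, and set
$$f_j(x)=\pi(x)^{1/k}\exp\{-(a_j-\bar a)\cdot x\},\qquad 1\le j\le k. \tag{2.2}$$
These factors are log-concave, and their product is $\pi$. The $a_j$ are not resampled during the run. The slices are the convex sets
$$L(t)=\Big\{x;\ U(x)\le k\min_j\big(t_j-(a_j-\bar a)\cdot x\big)\Big\}.$$
The construction commutes with affine changes of variable. In analysing it we may therefore assume that $\pi$ is *isotropic*, i.e. has mean $0$ and covariance $I$.

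We end this section with the known facts that we shall use.

**(A)** Log-concavity is preserved by linear images and convolutions (Prékopa, 1973). A log-concave density on $\mathbf R$ with variance $\sigma^2$ is bounded by $1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5).

**(B)** We have $v\le d$ (see Fradelizi, Madiman and Wang, 2016). If $\pi$ is isotropic then $\sup\pi\le C^d$. This is the slicing theorem of Klartag and Lehec (2025), in its usual form for densities.

**(C)** Let $\psi_n\ge1$ be the least constant such that
$$\mathrm{Var}\,F(\xi)\le\psi_n\,\|\mathrm{Cov}\,\xi\|\;\mathbf E|\nabla F(\xi)|^2$$
for all Lipschitz $F$ and all $\xi$ with a log-concave density on $\mathbf R^n$. Here the matrix norm is the operator norm. Then $\psi_n\le C\log(n+1)$ (Klartag, 2023). The KLS conjecture, that $\sup_n\psi_n<\infty$, is Theorem 1.1 of Bizeul, Klartag and Lehec (2026); see also Balasubramanian and Kasiviswanathan (2026). We keep $\psi_n$ visible in our bounds.

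**(D)** Call a distribution *strongly log-concave* if, on some affine subspace, it has density $e^{-|x|^2/2}$ times a log-concave function. Its covariance is then at most $I$. If the subspace is all of $\mathbf R^n$, its convolution with $N(0,\epsilon I)$ has density $e^{-V}$ with $V$ smooth and $\nabla^2V\ge(1+\epsilon)^{-1}I$ (Brascamp and Lieb, 1976).

**(E)** Let $\mu=e^{-V}dx$ be a probability measure with $V$ smooth and $\nabla^2V\ge\frac12I$. Put $\mathcal Lu=\Delta u-\nabla V\cdot\nabla u$. For $u\in C_c^\infty$, the log-Sobolev inequality and Bochner's formula give
$$\mathrm{Ent}_\mu(u^2)\le4\int|\nabla u|^2d\mu,\qquad \int(\mathcal Lu)^2d\mu\ge\int\Big(\|\nabla^2u\|_{HS}^2+\tfrac12|\nabla u|^2\Big)d\mu$$
(Bakry and Émery, 1985). The functions $\mathcal Lu$ are dense among mean-zero functions in $L^2(\mu)$ (Cordero-Erausquin, Fradelizi and Maurey, 2004, Lemma 3).

## 3. Lower bounds on the convergence time.

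Our first bound is elementary. With $k$ auxiliary variables, the log-density moves in steps of size at most about $\sqrt k$, and it has a distance $\sqrt v$ to cover.

**Theorem 2.** *Let $P$ be the product slice sampler for any factorisation of the log-concave density $\pi$ into $k$ measurable factors. Then there is a $2$-warm $\mu$ such that $\|\mu P^n-\pi\|>1/4$ for $0\le n\le v/(8000k)$.*

**Proof.** Let $u$ be a median of $U(X)$. Choose $B$ with $\{U<u\}\subseteq B\subseteq\{U\le u\}$ and $\pi(B)=1/2$, and let $\mu=\pi(\cdot\,|B)$. The case $n=0$ is clear, so assume $n\ge1$, and hence $v\ge8000$.

Let $(X_n)$ be the stationary chain. If exactly one of $X_0,X_n$ lies in $B$, then $u$ lies between $U(X_0)$ and $U(X_n)$. Thus for $r>0$,
$$\begin{aligned}\mu P^n(B)-\tfrac12&=\tfrac12-\mathbf P\big(\mathbf 1_B(X_0)\ne\mathbf 1_B(X_n)\big)\\&\ge\tfrac12-\mathbf P(|U(X)-u|\le r)-r^{-2}\,\mathbf E\big(U(X_n)-U(X_0)\big)^2.\end{aligned} \tag{3.1}$$
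Taking $g(T)=\sum_jT_j-k$ in (2.1) gives $\mathcal E(U)\le k$. Since $I-P^n\le n(I-P)$, the last expectation is at most $2nk$.

The variable $S=U(X)+\eta_1$ has variance $v+1$ and log-concave density
$$p(s)=e^{-s}m\{U\le s\}=\mathbf P(U(X)\le s<S).$$
So by (A),
$$\mathbf P(|U(X)-u|\le r)\le\mathbf P(|S-u|\le r)+p(u+r)\le(2r+1)/\sqrt v .$$
With $r=\sqrt v/20$, the right side of (3.1) is at least $0.5-0.112-0.1>1/4$. ∎

Merely having many factors does not help. Suppose that $f_j=F_j(\pi)$, where the $F_j$ are continuous and non-decreasing with $\prod_jF_j(y)=y$. This is a global form of the alignment condition (6.1) of Roberts and Rosenthal (1999). The slice from $x$ is then $\{\pi\ge H\}$, where
$$\mathbf P(H\le y)=\prod_j\frac{F_j(y)}{F_j(\pi(x))}=\frac y{\pi(x)},\qquad 0\le y\le\pi(x),$$
so we recover the simple slice sampler. For some densities, a much weaker kind of alignment already forces this conclusion.

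**Theorem 3.** *Let $d\ge2$ and $\pi(x)\propto\exp(-\|x\|_\infty^2)$. Suppose $\pi=f_1\cdots f_k$, where each $f_j$ is maximal at the origin and all the sets $\{f_j\ge y\}$ are convex. Then, whatever the value of $k$, the product slice sampler equals the simple slice sampler. In particular $n_P(2,1/4)>d/16000$.*

**Proof.** Rescale the factors so that $U_j(0)=0$. Then $U_j\ge0$ and $\sum_jU_j(x)=\|x\|_\infty^2$. For $t>0$, the set $K_{j,t}=\{U_j\le t\}$ is a convex neighbourhood of $0$. Its gauge
$$N_{j,t}(x)=\inf\{s>0;\ x/s\in K_{j,t}\}$$
is finite, convex and positively homogeneous.

Let $\sigma$ be counting measure in $j$ times Lebesgue measure in $t>0$. Then $\sigma\{(j,t);\,x\notin K_{j,t}\}=\|x\|_\infty^2$. Applying this to $x/s$, and dropping the subscripts, we get
$$\sigma\{N(x)>s\}\le s^{-2}\|x\|^2_\infty\le\sigma\{N(x)\ge s\},\qquad s>0.$$
The middle term is continuous in $s$, so the first inequality is an equality.

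The function $\chi(r)=r-\arctan r$ is increasing and strictly convex on $[0,\infty)$, with $\chi'(s)=s^2/(1+s^2)$. Therefore
$$\int\chi(N(x))\,d\sigma=\|x\|_\infty^2\int_0^\infty\frac{ds}{1+s^2}<\infty .$$
If $x$ and $y$ lie in the same closed facet of $[-1,1]^d$, it follows that
$$\chi(N(x))+\chi(N(y))-2\chi\big(N(\tfrac{x+y}2)\big)$$
has $\sigma$-integral zero. This quantity is non-negative, and is positive when $N(x)\ne N(y)$. Using countable dense subsets of the facets and continuity, we see that for $\sigma$-a.e. $(j,t)$ the gauge is constant on each facet. Since $d\ge2$, it is then constant on the whole boundary of the cube.

Each $T_j$ has a density, so from any state $x$ the slice is almost surely a centred cube, up to its boundary. Each $U_j$ is non-decreasing along rays from $0$. Hence, for $z$ on a ray containing $x$,
$$\mathbf P(z\in L(T))=\exp\Big\{-\sum_j\big(U_j(z)-U_j(x)\big)_+\Big\}=\min\big(1,\pi(z)/\pi(x)\big).$$
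This determines the law of the side of the cube, which is thus the same as for $k=1$.

Finally, $\|X\|_\infty^2$ has the Gamma distribution with shape $d/2$, so $v=d/2$. The last assertion follows from Theorem 2 with one factor. ∎

## 4. Bounding the Dirichlet form.

By (2.1), rapid convergence means that no function of $X$ can be predicted too well from $T$. One difficulty is that $(X,U(X))$ lives on a hypersurface, and is in general not log-concave. Our first result allows us to blur $U(X)$ at the cost of a constant factor.

From now on, $D$ has the Laplace density $\frac12e^{-|s|}$ and is independent of $(X,\eta)$. We write $\mathbf 1=(1,\ldots,1)\in\mathbf R^k$, and $e_j$ for the coordinate vectors.

**Proposition 4.** *Suppose all the factors are log-concave. Then for measurable $h:\mathbf R^d\to[0,1]$,*
$$\mathbf E\,\mathrm{Var}\big(h(X)\,\big|\,T+k^{-1}D\mathbf 1\big)\le65\,\mathcal E(h).$$

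**Proof.** Write $T=R+k^{-1}S\mathbf 1$, where $S=\sum_jT_j$. We argue conditionally on $R$. It suffices to find $\hat g$ with
$$\mathbf E\big(h(X)-\hat g(S+D)\big)^2\le65\,\mathcal E_0,\qquad\text{where }\mathcal E_0=\mathbf E\,\mathrm{Var}(h(X)|S).$$

Put $K_s=L(R+k^{-1}s\mathbf 1)$ and $Q(s)=m(K_s)$. Then $S$ has density $q(s)\propto e^{-s}Q(s)$, and given $S=s$, $X$ is uniform on $K_s$. The sets $K_s$ increase and $\{(x,s);\,x\in K_s\}$ is convex, so $Q$ is non-decreasing and log-concave. Since $K_s\subseteq\{U\le s\}$ and $\pi$ is bounded, $Q$ is finite and $s_0=\inf\{Q>0\}>-\infty$. On $(s_0,\infty)$, $Q$ is locally Lipschitz, and the right derivative $\lambda$ of $\log Q$ is non-negative and non-increasing.

On this interval define
$$H_i(s)=\int_{K_s}h^i\,dm\quad(i=1,2),\qquad g=\frac{H_1}Q,\qquad J=H_2-\frac{H_1^2}Q=\min_{y}\int_{K_s}(h-y)^2dm.$$
These functions are locally Lipschitz, $|g'|\le\lambda$ a.e., and $J$ is non-negative and non-decreasing. The Cauchy-Schwarz inequality on $K_{s+\epsilon}\setminus K_s$ gives $(H_1')^2\le Q'H_2'$ a.e., and so
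$$Q'J'-(Qg')^2=Q'H_2'-(H_1')^2\ge0.$$
Also $\int e^{-s}J'\,ds\le\int e^{-s}J\,ds$ by Fubini's theorem. With the convention $0/0=0$, we conclude that
$$\int_{s_0}^\infty\frac{(g')^2}{\lambda}\,q\,ds\le\mathcal E_0. \tag{4.1}$$

Let $s_1=\inf\{s>s_0;\ \lambda(s)\le3/2\}$, which is finite because $q$ is integrable. Set $\hat g(s)=g(\max(s,s_1))$, defining $g(s_0)$ as a limit if $s_1=s_0$. Then $\hat g$ is Lipschitz.

On $(s_0,s_1)$ we have $q'=(\lambda-1)q$ and $\lambda-1\ge\max(1/2,\lambda/3)$. Put $F=g-g(s_1)$. Integration by parts gives
$$\int_s^{s_1}F^2(\lambda-1)q\le-2\int_s^{s_1}FF'q,\qquad s_0<s<s_1.$$
By Cauchy-Schwarz and (4.1), the left side is at most $4\int_s^{s_1}(g')^2q/(\lambda-1)\le12\mathcal E_0$. Hence
$$\mathbf E\big(g(S)-\hat g(S)\big)^2\le24\,\mathcal E_0. \tag{4.2}$$

For $s>s_1$, log-concavity gives $q(s+r)\le q(s)e^{(\lambda(s)-1)r}$ for all real $r$. The density of $S+D$ at $s$ is therefore at most
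$$\frac{q(s)}2\Big(\frac1{\lambda(s)}+\frac1{2-\lambda(s)}\Big)\le\frac{2q(s)}{\lambda(s)} .$$
So (4.1) yields
$$\mathbf E\,\hat g'(S+D)^2\le2\,\mathcal E_0. \tag{4.3}$$
The same integration by parts as above shows that $\int_0^\infty F^2e^{-r}dr\le4\int_0^\infty(F')^2e^{-r}dr$ for any Lipschitz $F$ with $F(0)=0$. Applying this on each side of $S$, we obtain
$$\mathbf E\big(\hat g(S+D)-\hat g(S)\big)^2\le8\,\mathcal E_0. \tag{4.4}$$

Finally, $h(X)-g(S)$ is orthogonal to all functions of $(S,D)$. By (4.2) and (4.4), $\mathbf E(h(X)-\hat g(S+D))^2\le(1+48+16)\mathcal E_0$, as required. ∎

This already settles the case of one auxiliary variable.

**Corollary 5.** *For the simple slice sampler on a log-concave density, $\mathrm{Var}_\pi h\le C(1+v)\mathcal E(h)$ for all measurable $h:\mathbf R^d\to[0,1]$.*

**Proof.** Here $R=0$, and $S+D$ is log-concave with variance $v+3$. By (C) and (4.3), $\mathrm{Var}\,\hat g(S+D)\le2\psi_1(v+3)\mathcal E(h)$. Combine this with $\mathbf E(h(X)-\hat g(S+D))^2\le65\mathcal E(h)$. ∎

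The next lemma shows that the contributions of the separate auxiliary variables can be added.

**Lemma 6.** *Let $g:\mathbf R^k\to[0,1]$ be Borel, and let $\phi(z)=\mathbf Eg(z+\eta)$. Then $\phi$ is $1$-Lipschitz in each coordinate, and for every $z$,*
$$\mathrm{Var}\,g(z+\eta)\ \ge\ \sum_{j=1}^k\mathbf E\big(\partial_j\phi(z+\eta_je_j)\big)^2 .$$

**Proof.** Fix $z$ and $j$. Let $\gamma(s)=\mathbf Eg(z+\eta+(s-\eta_j)e_j)$ and $F(s)=\phi(z+se_j)$. Then $F(s)=\int_s^\infty\gamma(r)e^{s-r}dr$. So $F$ is absolutely continuous, with $F'=F-\gamma\in[-1,1]$ a.e. Moreover $\mathbf E\gamma(\eta_j)=F(0)$, and
$$\mathbf E\gamma(\eta_j)^2=\int_0^\infty\Big((F')^2e^{-s}-(F^2e^{-s})'\Big)ds=\mathbf EF'(\eta_j)^2+F(0)^2.$$
Thus the $j$th term of the sum is the variance of $\mathbf E[g(z+\eta)|\eta_j]$. After centring, these conditional expectations are projections of $g(z+\eta)$ onto mutually orthogonal subspaces. Bessel's inequality completes the proof. ∎

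## 5. Weighted inequalities and random marginals.

The derivatives in Lemma 6 are evaluated at shifted points. Undoing the shifts will introduce a different weight for each coordinate, and we shall have only tail bounds for these weights. The following proposition shows that tail bounds suffice, with no loss depending on $k$. Its proof uses the $L^2$ duality method; see Barthe and Cordero-Erausquin (2013) for other variance bounds obtained in this way.

**Proposition 7.** *Let $\mu$ be strongly log-concave with a density on $\mathbf R^n$, and let $A:\mathbf R^n\to\mathbf R^k$ be linear and onto. Let $\rho_1,\ldots,\rho_k:\mathbf R^n\to[1,\infty)$ be bounded and measurable, with $\int e^{\rho_j}d\mu\le e^K$ for each $j$. Then for bounded Lipschitz $\phi:\mathbf R^k\to\mathbf R$,*
$$\mathrm{Var}_\mu(\phi\circ A)\le4K\|A\|^2\sum_{j=1}^k\int\frac{(\partial_j\phi)^2\circ A}{\rho_j}\,d\mu .$$

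**Proof.** First let $\mu$ be as in (E), and note that $K\ge1$. Take $u\in C_c^\infty$, and let $b_j$ be the $j$th coordinate of $A\nabla u$. By the variational formula for entropy and (E),
$$\int\rho_jb_j^2\,d\mu\le\mathrm{Ent}_\mu(b_j^2)+K\int b_j^2\,d\mu\le\int\big(4|\nabla b_j|^2+Kb_j^2\big)d\mu.$$
Summing over $j$ and using Bochner's formula,
$$\sum_j\int\rho_jb_j^2\,d\mu\le\|A\|^2\int\big(4\|\nabla^2u\|^2_{HS}+K|\nabla u|^2\big)d\mu\le4K\|A\|^2\int(\mathcal Lu)^2d\mu .$$
Since $A$ is onto, the chain rule for $\phi\circ A$ holds a.e., and so
$$\int(\phi\circ A)\,\mathcal Lu\,d\mu=-\sum_j\int(\partial_j\phi\circ A)\,b_j\,d\mu.$$
By Cauchy-Schwarz, the square of this integral is at most $\int(\mathcal Lu)^2d\mu$ times the right side of the claimed inequality. The result follows from the density of the functions $\mathcal Lu$.

For general $\mu$, apply this to $\mu*N(0,\epsilon I)$, using (D). These measures converge to $\mu$ in total variation as $\epsilon\to0$. All the integrands in the hypothesis and conclusion are bounded, so we may pass to the limit. ∎

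For the rest of this section, $\pi$ is isotropic and $d\ge2$. To obtain strong log-concavity, we shall condition on a Gaussian observation, as is done for the proximal sampler (Chen *et al.*, 2022). This observation is used only in the proof. Define
$$W=U(X)+D,\qquad \xi=(X,\,W/\sqrt k),\qquad Y=\xi+\Gamma, \tag{5.1}$$
where $\Gamma\sim N(0,I_{d+1})$ is independent of everything else. The pair $(X,W)$ has density
$$\tfrac12e^{-U(x)-|w-U(x)|}=\tfrac12\exp\{-\max(w,\ 2U(x)-w)\}, \tag{5.2}$$
which is log-concave. Hence $\xi$ is strongly log-concave given $Y$.

We next show that $X$ remains well spread out even after a good deal of conditioning.

**Lemma 8.** *There is a universal $c_0>0$ with the following property. Let $\Pi$ be an orthogonal projection of $\mathbf R^d$ of rank at most $d/2$. Then the conditional law of $X$ given $(\Pi X,W,Y)$ is strongly log-concave, and with probability at least $1-e^{-d}$ its covariance has trace at least $c_0d$.*

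**Proof.** The first claim follows from (5.2). For the second, we use twice the fact that a density $p$ on $\mathbf R^n$ whose covariance has trace $n\sigma^2$ satisfies
$$\sup p\ge(18\sigma^2)^{-n/2}. \tag{5.3}$$
This holds because $-\log\sup p$ is at most the entropy of $p$, which is at most that of $N(0,\sigma^2I_n)$.

Given $W$, the last coordinate of $Y$ is irrelevant. So let $Y'$ consist of the first $d$ coordinates, and put $O=(\Pi X,W,Y')$. This vector has a log-concave density $p$ in a dimension $n\in[d,2d]$. By (B), its covariance has trace at most $d/2+(v+2)+2d\le5d$. Thus $\sup p\ge90^{-d}$.

Integrating $\sqrt{p(o)p(o')}\le p((o+o')/2)$ over $o$, and maximising over $o'$, gives
$$\mathbf E\,p(O)^{-1/2}=\int\sqrt p\le2^n(\sup p)^{-1/2}\le C^d.$$
By Markov's inequality, $p(O)\ge c^d$ with probability at least $1-e^{-d}$.

By (B), the joint density of $(X,W,Y')$ is at most $C^d$. So when $p(O)\ge c^d$, the conditional density of $X$ is bounded by $(C/c)^d$, on an affine subspace of dimension at least $d/2$. A second application of (5.3) gives the result. ∎

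The weights we need measure how much a one-dimensional density can fall under a shift to the left. For a log-concave density $q$ on $\mathbf R$, and $z$ with $q(z)>0$, let
$$\omega_q(z)=\frac1{q(z)}\int_0^\infty e^{-2s}q(z-s)\,ds,\qquad \rho_q(z)=\min\Big(\sqrt d,\ \max\big(1,\,1/\omega_q(z)\big)\Big).$$
That random marginals have approximately Gaussian behaviour is a familiar principle (see e.g. Klartag, 2007). We need a version which assumes only a lower bound on the trace of the covariance, in place of isotropy.

**Lemma 9.** *There are universal constants $c_1,C_1,d_1>0$ with the following property. Let $d\ge d_1$, and let $\nu$ be a strongly log-concave distribution in $\mathbf R^d$ whose covariance has trace at least $c_0d$. Let $a\sim N(0,I/d)$, and let $q$ be the density of the image of $\nu$ under $x\mapsto a\cdot x$. Then with probability at least $1-e^{-c_1d}$,*
$$\int e^{\rho_q}q\le C_1\qquad\text{and}\qquad\int_{\{\omega_q<d^{-1/2}\}}q\le e^{-c_1d}. \tag{5.4}$$

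**Proof.** We may assume that $\nu$ has mean zero. Let $\Lambda(\theta)=\log\int e^{\theta\cdot x}d\nu\ge0$. Exponential tilts of $\nu$ are strongly log-concave, so $\nabla^2\Lambda\le I$ by (D). Hence $\Lambda(\theta)\le|\theta|^2/2$. Also
$$0\le\Lambda(\theta-\nabla\Lambda(\theta))\le\Lambda(\theta)-\tfrac12|\nabla\Lambda(\theta)|^2,$$
which shows that $\sqrt{2\Lambda}$ is $1$-Lipschitz.

Fix an integer $t$ with $1\le t\le\sqrt d/2$, and let $G=\sqrt{2\Lambda(-ta)}$. Gaussian concentration gives $\mathbf Ee^{s(G-\mathbf EG)}\le e^{s^2t^2/(2d)}$ for all real $s$. Averaging over $s\sim N(0,2)$,
$$\mathbf Ee^{(G-\mathbf EG)^2}\le(1-2t^2/d)^{-1/2}\le e^{2t^2/d}.$$
On the other hand, by Fubini's theorem and Jensen's inequality,
$$\mathbf Ee^{G^2/2}=\int e^{t^2|x|^2/(2d)}d\nu\ge e^{c_0t^2/2}.$$
Since $G^2/2\le(\mathbf EG)^2+(G-\mathbf EG)^2$, we get $\mathbf EG\ge\sqrt{c_0}\,t/2$ once $d\ge8/c_0$. By concentration again, $\mathbf P(G<\sqrt{c_0}\,t/4)\le e^{-c_0d/32}$.

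Put $\kappa=c_0/32$. For large $d$, a union bound shows that with probability at least $1-e^{-cd}$ we have $|a|\le2$, and $\Lambda(-ta)\ge\kappa t^2$ for all the above $t$. Fix such an $a$ and such a $t$, and let $\zeta\sim q$.

Let $b$ be the infimum of the interior points of the support of $q$ at which the right derivative of $\log q$ is at most $2t$. If there are none, let $b$ be the right endpoint of the support, which is then finite. We claim that $b\le1-\kappa t$, and we may suppose $b>-\infty$.

To the left of $b$, the function $q(z)e^{-2tz}$ is non-decreasing. So $(b-\zeta)_+$ is stochastically smaller than an exponential variable of rate $2t$. Therefore
$$e^{\kappa t^2}\le\mathbf Ee^{-t\zeta}\le e^{-tb}\,\mathbf Ee^{t(b-\zeta)_+}\le2e^{-tb},$$
which proves the claim.

If $z>b+1$ is interior to the support, then $q(z-s)\ge e^{-2ts}q(z)$ for $0\le s\le1$, and so $\omega_q(z)\ge1/(8t)$. Using $\Lambda(\theta)\le|\theta|^2/2$ and $|a|\le2$, we conclude that
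$$\mathbf P\big(1/\omega_q(\zeta)>8t\big)\le\mathbf P(\zeta\le2-\kappa t)\le\exp\{-(\kappa t-2)_+^2/8\}.$$
Taking $t=\lfloor\sqrt d/8\rfloor$ gives the second part of (5.4). The first part holds with
$$C_1=e^8+\sum_{t\ge1}\exp\{8(t+1)-(\kappa t-2)_+^2/8\}<\infty .\qquad ∎$$

Lastly, we shall have to remove the conditioning on $Y$. The following inequality is known in the form of a contraction bound for the proximal sampler (Chen *et al.*, 2022). We include its short proof.

**Lemma 10.** *For bounded measurable $\Phi$,*
$$\mathrm{Var}\,\Phi(\xi)\le4\psi_{d+1}(1+v/k)\ \mathbf E\,\mathrm{Var}(\Phi(\xi)\,|\,Y).$$

**Proof.** Let $G(Y)=\mathbf E[\Phi(\xi)|Y]$ and $\Psi(z)=\mathbf EG(z+\Gamma)$. Put
$$\alpha=\mathbf E(\Phi(\xi)-\Psi(\xi))^2,\qquad \beta=\mathbf E\,\mathrm{Var}(G(Y)|\xi),$$
so that $\alpha+\beta=\mathbf E\,\mathrm{Var}(\Phi(\xi)|Y)$. Since $\nabla\Psi(z)=\mathrm{Cov}(G(z+\Gamma),\Gamma)$, Bessel's inequality gives $\mathbf E|\nabla\Psi(\xi)|^2\le\beta$.

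Now $\|\mathrm{Cov}\,\xi\|\le1+(v+2)/k\le3(1+v/k)$. So by (C), $\mathrm{Var}\,\Psi(\xi)\le K\beta$ with $K=3\psi_{d+1}(1+v/k)$. Hence
$$\mathrm{Var}\,\Phi(\xi)\le(\sqrt\alpha+\sqrt{K\beta})^2\le(1+K)(\alpha+\beta).\qquad ∎$$

## 6. Convergence of tilted slice samplers.

We can now prove the main estimate.

**Theorem 11.** *There are universal constants $c,C,d_0>0$ with the following property. Let $d\ge d_0$ and $1\le k\le d/2$, and let $\pi$ be any log-concave density on $\mathbf R^d$. Set $\tau=C\psi_{d+1}(1+v/k)$. Then with probability at least $1-e^{-cd}$ over $a_1,\ldots,a_k$, the tilted slice sampler (2.2) satisfies*
$$\mathrm{Var}_\pi h\le\tau\,\mathcal E(h)+e^{-cd} \tag{6.1}$$
*simultaneously for all measurable $h:\mathbf R^d\to[0,1]$. On this event, for all $n$ and $M$ and every $M$-warm $\mu$,*
$$\|\mu P^n-\pi\|^2\le M\big(e^{-n/\tau}+e^{-cd}\big).$$

**Proof.** We take $\pi$ isotropic and use the variables (5.1). We choose $d_0$ large enough that polynomial factors in $d$ can be absorbed into terms $e^{-cd}$. Let $\zeta_j=a_j\cdot X$, with average $\bar\zeta$, and define $Z=Z(W,\zeta)\in\mathbf R^k$ by
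$$Z_j=W/k+\zeta_j-\bar\zeta .$$
Then
$$T+k^{-1}D\mathbf 1=Z+\eta\qquad\text{and}\qquad Z=A\xi, \tag{6.2}$$
where the $j$th row of $A$ is $(a_j-\bar a,\ k^{-1/2})$.

*Choice of the tilts.* The matrix with rows $a_j$ almost surely has rank $k$, and its norm is at most $3$ with probability at least $1-e^{-d/2}$ (Davidson and Szarek, 2001, Theorem II.13). In that case $A$ is onto and $\|A\|\le4$.

For given tilts, let $\mathcal G_j$ be the $\sigma$-algebra generated by $W$, $Y$ and $(\zeta_i)_{i\ne j}$. Let $\nu_j$ be the conditional law of $X$ given $\mathcal G_j$, and $q_j$ the conditional density of $\zeta_j$. Let $B_j\in\mathcal G_j$ be the event that $q_j$ fails (5.4).

The random measure $\nu_j$ is a function of $\xi$, $Y$ and $(a_i)_{i\ne j}$, so it is independent of $a_j$. Apply Lemma 8 to the projection onto the span of $(a_i)_{i\ne j}$, and then apply Lemma 9 to $\nu_j$ and $a_j$. This shows that the probability of $B_j$, averaged over the tilts, is at most $e^{-d}+e^{-c_1d}$.

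By Markov's inequality, with probability at least $1-e^{-cd}$ the tilts are such that $A$ is onto, $\|A\|\le4$, and
$$\mathbf P(B_1\cup\cdots\cup B_k)\le e^{-cd}. \tag{6.3}$$
These conditions do not involve $h$. We fix such tilts for the rest of the proof.

*Reduction to derivatives.* Given $h$, choose $g:\mathbf R^k\to[0,1]$ with $g(Z+\eta)=\mathbf E[h(X)|Z+\eta]$, and define $\phi$ as in Lemma 6. We set $\partial_j\phi=0$ where this derivative does not exist. Since $\eta$ is independent of $(X,Z)$,
$$\mathbf E\,\mathrm{Var}(h(X)|Z+\eta)=\mathbf E\big(h(X)-\phi(Z)\big)^2+\mathbf E\,\mathrm{Var}\big(g(Z+\eta)|Z\big).$$
So (6.2), Proposition 4 and Lemma 6 give
$$\mathbf E\big(h(X)-\phi(Z)\big)^2+\sum_j\mathbf E\big(\partial_j\phi(Z+\eta_je_j)\big)^2\le65\,\mathcal E(h). \tag{6.4}$$

*Undoing the shifts.* Put $\omega_j=\omega_{q_j}(\zeta_j)$ and $\rho_j=\rho_{q_j}(\zeta_j)$. Both are functions of $(\xi,Y)$. Directly from the definition of $Z$,
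$$Z(W,\zeta)+se_j=Z(W+s,\ \zeta+se_j).$$
Given $X$, and for $s\ge0$, the density of $W+s$ is at least $e^{-s}$ times that of $W$. Hence for Borel $F\ge0$,
$$\mathbf EF(Z+se_j)\ge e^{-s}\,\mathbf EF\big(Z(W,\zeta+se_j)\big)\ge e^{-s}\,\mathbf E\Big[F(Z)\frac{q_j(\zeta_j-s)}{q_j(\zeta_j)}\Big],$$
where the second inequality follows by conditioning on $\mathcal G_j$. Integrating against $e^{-s}ds$ gives $\mathbf EF(Z+\eta_je_j)\ge\mathbf E[\omega_jF(Z)]$. Thus by (6.4),
$$\sum_j\mathbf E\big[\omega_j\,(\partial_j\phi(Z))^2\big]\le65\,\mathcal E(h). \tag{6.5}$$

*Bounding the variance.* Call $y$ *good* if $\mathbf P(\bigcup_jB_j\,|\,Y=y)\le e^{-\sqrt d}$. By (6.3) and Markov's inequality, $Y$ is good with probability at least $1-e^{-cd}$.

We have $\mathbf E[e^{\rho_j}|\mathcal G_j]\le C_1$ off $B_j$, and $\rho_j\le\sqrt d$ always. As $Y$ is $\mathcal G_j$-measurable, it follows that for almost every good $y$,
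$$\mathbf E[e^{\rho_j}\,|\,Y=y]\le C_1+1,\qquad 1\le j\le k.$$
Apply Proposition 7 to the law of $\xi$ given $Y=y$ when $y$ is good, and bound the conditional variance by $1$ otherwise. This gives
$$\mathbf E\,\mathrm{Var}(\phi(Z)|Y)\le C\sum_j\mathbf E\big[(\partial_j\phi(Z))^2/\rho_j\big]+e^{-cd}.$$

Now $1/\rho_j\le\omega_j$ unless $\omega_j<d^{-1/2}$. By (5.4) and (6.3), this exceptional event has probability at most $e^{-cd}$, and on it $(\partial_j\phi)^2/\rho_j\le1$. Hence (6.5) yields
$$\mathbf E\,\mathrm{Var}(\phi(Z)|Y)\le C\mathcal E(h)+e^{-cd}.$$
We apply Lemma 10 with $\Phi=\phi\circ A$. Its constant is at most polynomial in $d$, by (B) and (C), so
$$\mathrm{Var}\,\phi(Z)\le C\psi_{d+1}(1+v/k)\,\mathcal E(h)+e^{-cd}.$$
Finally, $\mathrm{Var}\,h(X)\le2\mathbf E(h(X)-\phi(Z))^2+2\mathrm{Var}\,\phi(Z)$, and the first term is controlled by (6.4). This proves (6.1). The last assertion follows from Proposition 1. ∎

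Combining this with Theorem 2 and Corollary 5 gives the best achievable convergence time, with no restriction on $d$ or $k$.

**Theorem 12.** *Let $\pi$ be any log-concave density on $\mathbf R^d$. Let $k\ge1$, $M\ge2$ and $0<\epsilon\le1/4$, and put $\ell=\log(M/\epsilon)$.*

*(i) Every factorisation of $\pi$ into at most $k$ measurable factors satisfies*
$$n_P(M,\epsilon)\ge c\,(1+v/k).$$

*(ii) There is a factorisation of $\pi$ into at most $k$ log-concave factors, possibly depending on $\ell$, for which*
$$n_P(M,\epsilon)\le C\psi_{d+1}\,(1+v/k)\,\ell+C\ell^2.$$

**Proof.** By Theorem 2, $n_P(M,\epsilon)\ge\max(1,\ v/(8000k))$, which gives (i).

For (ii), choose a universal $C_2$ so large that $d\ge C_2\ell$ implies both $d\ge\max(d_0,2)$ and $Me^{-cd}\le\epsilon^2/2$, with the constants of Theorem 11.

If $d\ge C_2\ell$, use Theorem 11 with $k'=\min(k,\lfloor d/2\rfloor)$ factors. Since $v\le d$, we have $1+v/k'\le4(1+v/k)$. Then $\lceil\tau\log(2M/\epsilon^2)\rceil$ iterations suffice, and this is within the stated bound.

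If $d<C_2\ell$, use the simple slice sampler. By Corollary 5 and Proposition 1, it needs at most $C(1+d)\ell\le C\ell^2$ iterations. ∎

In particular, given the KLS theorem quoted in (C), the two bounds match up to constants for fixed $M$ and $\epsilon$. Taking $k=d$, there is then a universal integer $n_*$ such that *every log-concave density, in every dimension, has a product slice sampler with convex slices which is within 1% of stationarity after $n_*$ iterations from every $2$-warm start.*

**Example 6.1.** Let $\pi\propto\exp(-\|x\|_\infty^2)$ with $d$ large, and consider $2$-warm starts and 1% accuracy. By Theorem 3, factors with convex level sets and a common mode need more than $d/16000$ iterations, however many of them there are. By Theorem 11, $k\le d/2$ tilted factors need at most $C\psi_{d+1}d/k$ iterations, with high probability. For factors with convex level sets, then, disagreement about the mode is necessary for any gain here. ∎

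Our second example shows that the additive term in (6.1) cannot be dropped.

**Example 6.2.** Let $k=\lfloor d/2\rfloor$, and let $\pi\propto e^{-x_1}$ on the pyramid
$$\{0<x_1<R,\ \ |x_i|\le1-x_1/R\ \text{ for }i\ge2\}.$$
Write $a_j=\Sigma^{-1/2}g_j$ with $g_j\sim N(0,I/d)$. We fix $d$ and the $g_j$ and let $R\to\infty$, so that $\Sigma\to\mathrm{diag}(1,\frac13,\ldots,\frac13)$.

Each $U_j$ is affine on the pyramid. Its gradient stays bounded, and the first component converges to $\beta_j=1/k+g_{j1}-\bar g_1$. Put $\sigma=\sum_j\max(-\beta_j,0)$. By the law of large numbers, $\sigma\ge c\sqrt d$ with probability tending to one as $d\to\infty$. We assume that this event occurs.

Let $s=R-\sqrt R$, and start from $x$ with $x_1>s$. Suppose the slice contains a point with first coordinate at most $x_1-r$, where $0<r\le1$. By convexity it contains some $z$ with $z_1=x_1-r$. Both $x$ and $z$ are within $o(1)$ of the axis, so $\eta_j\ge-r\beta_j-o(1)$ for every $j$. This event has probability at most $e^{-\sigma r+o(1)}$, uniformly in $x$ and $r$.

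Take $h(x)=\min(1,(x_1-s)_+)$, and let $X,X'$ be successive states in stationarity. By reversibility,
$$\mathcal E(h)=\mathbf E\big(h(X)-h(X')\big)_+^2\le\big(2\sigma^{-2}+o(1)\big)\,\pi\{x_1>s\}.$$
The first coordinate has density proportional to $e^{-x_1}(R-x_1)^{d-1}$, so
$$\mathrm{Var}_\pi h\ge\pi\{x_1\le s\}\,\pi\{x_1\ge s+1\}=(e^{-1}+o(1))\,\pi\{x_1>s\}.$$
Hence $\mathrm{Var}_\pi h\ge cd\,\mathcal E(h)$ for large $R$, and the spectral gap is at most $C/d$. By contrast, the constant $\tau$ in Theorem 11 is at most $C\psi_{d+1}$. ∎

## 7. Discussion and conclusions.

We have found how much a collection of auxiliary variables can do for uniform slice sampling of a log-concave density from a warm start. Using the KLS theorem, the best convergence time with $k$ variables is of order $1+v/k$, for each such density separately. It is attained by log-concave factors, so allowing non-convex slices gains only a constant. A bound uniform over all log-concave densities is possible with $k$ proportional to $d$, and is impossible with $k=o(d)$.

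Our conclusions differ from the 530-iteration theorem of Roberts and Rosenthal (1999) in two respects besides the class of densities. We assume a warm start where they start from a point near the mode, and we have not computed the constants. As in their work, each iteration uses an exact uniform draw from a slice. Testing membership of a tilted slice needs only one evaluation of $\pi$ and one matrix-vector product, but we make no claim about the cost of the draw, or of finding $\Sigma$. The lower bounds concern uniform slices, and do not apply to samplers with another reference measure, such as the polar slice sampler.

Example 6.2 shows that the tilts (2.2) can leave the chain slow on a set of very small probability. We do not know whether tilts adapted to the tails of $\pi$ can always give a dimension-free spectral gap.
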